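\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\overline{\mu}}
\DeclareMathOperator*{\argmin}{argmin}

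\title{Sharp-Peak Penalties for Binary Integer Programming:\\
Short Proofs of Exactness and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Unconstrained binary integer programming (UBIP) can be turned into a
continuous problem on the unit box by adding a penalty. Zhou, Li, Zhang, and Luo
proved that every sharp-peak function (SPF) gives an exact penalty above an explicit
threshold, and that their algorithm ShaPeak converges linearly to a binary P-stationary
point. We give shorter proofs of both results. The exact penalty theorem is obtained by
varying one coordinate of a minimizer and reading off a subgradient from its definition.
This needs no subdifferential calculus, normal cones, or Karush-Kuhn-Tucker (KKT)
theory, and one of the three axioms of an SPF is not used. The convergence theorems
follow from the same lemma once the multiplier is eliminated, which turns ShaPeak into a
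proximal gradient method with a contracting error. One descent inequality then replaces
the analysis of the augmented Lagrangian, and the gradient has to be Lipschitz
continuous on the unit box only.
\end{abstract}

\section{Introduction}
Many tasks in combinatorial optimization, signal detection, and machine learning amount
to minimizing a smooth function over binary vectors. This is the problem of
unconstrained binary integer programming,
\begin{equation}\label{UBIP}
\min_{\x\in\R^n}~f(\x),\quad{\rm s.t.}~~\x\in\{0,1\}^n, \tag{UBIP}
\end{equation}
where $f$ is finite and continuously differentiable on a neighborhood of
$\B:=[0,1]^n$. Zhou, Li, Zhang, and Luo \cite{ZLZL} encode the constraint by a
sharp-peak function $g$ (Definition \ref{def-SPF}), which vanishes at $0$ and $1$ and is
positive in between. This yields the equivalent problem
\begin{equation}\label{SPCO}
\min_{\x\in\B}~f(\x),\quad{\rm s.t.}~~g(x_i)=0,~~i=1,\ldots,n, \tag{SPCO}
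\end{equation}
and its penalty model
\begin{equation}\label{EPM}
\min_{\x\in\B}~F(\x;\mu):=f(\x)+\mu\varphi(\x),\qquad
\varphi(\x):=\sum_{i=1}^n g(x_i). \tag{EPM}
\end{equation}
Their main theorem \cite[Theorem 3.2]{ZLZL} says that these problems have the same
global minimizers when $\mu$ is larger than an explicit constant. We give a simpler
proof of it, and also of the convergence theorems that accompany it.

\subsection{Related work}
Exact penalties for zero-one programs go back to Raghavachari \cite{Rag}; see \cite{LR}
for nonlinear objectives and further penalties. The arguments that bear on SPFs are of
two kinds, and are summarized in Table \ref{tab}.

The first kind passes through optimality conditions. The proof in \cite{ZLZL} applies
Fermat's rule to $F$ plus the indicator function of $\B$. It splits the resulting
subdifferential by sum rules, one of which is assumed as an axiom, and then shows that
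KKT points are binary. Li and Zhou \cite{LZ} take the same route for a piecewise cubic
penalty, and use it to show that proximal points are binary for large $\mu$. Feng et
al.\ \cite{FZGK} extend exactness and finite identification, for a piecewise quadratic
SPF, to a model with a sparsity constraint.

The second kind belongs to general penalty theory. A lower bound on subgradients gives
an error bound \cite{WY}, which can be combined with Clarke's exact penalization of the
distance function \cite{Clarke,Ye}. Alternatively, a penalty that decreases at a uniform
rate at infeasible points leaves no infeasible minimizers \cite{DDF,Dol}. Our
Lemma \ref{lem-key} is an elementary relative of the latter principle, which we do not
claim as new.

As for the algorithm, expressing the multiplier through the primal variables is a common
step in the study of the nonconvex alternating direction method of multipliers; see
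\cite{LSG}. Identity \eqref{y-formula} below is already in \cite{ZLZL}, where it serves
to estimate the augmented Lagrangian. We use it to remove the Lagrangian from the descent
argument. What remains is the standard sufficient decrease estimate for a proximal
gradient step \cite{BST}, with a quadratic term added to the objective as in the analysis
of inertial methods \cite{OCBP}.

\begin{table}[t]
\centering
\caption{Tools required by the different proofs.}\label{tab}
\small
\begin{tabular}{llp{8.4cm}}\hline
Route & References & Tools\\\hline
\multicolumn{3}{c}{Exact penalty theorem}\\\hline
KKT points & \cite{ZLZL,LZ} & Fermat's rule; smooth, separable, and boundary sum rules;
normal cone of $\B$\\
Error bounds & \cite{WY,Clarke,Ye} & Error bound theorem for lower semicontinuous
functions; penalization of the distance\\
One coordinate & This paper & Definition of a subgradient\\\hline
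\multicolumn{3}{c}{Convergence of ShaPeak}\\\hline
Augmented Lagrangian & \cite{ZLZL} & Four-part estimate; induction confining the iterates
to a larger box; stability of proximal maps; KKT theory; lemma on isolated accumulation
points\\
Elimination & This paper & One descent inequality; Lemma \ref{lem-key}\\\hline
\end{tabular}
\end{table}

\subsection{Contribution and organization}
The theorems are due to \cite{ZLZL}. Our contribution lies in the proofs, which rely on
none of the results cited above.

\textit{1) Exactness without subdifferential calculus.} We prove
\cite[Theorem 3.2]{ZLZL} with the same threshold and for all SPFs, including
discontinuous and extended-valued ones. The whole proof consists of Lemma \ref{lem-key}
and the three sentences after Theorem \ref{thm-exact}.

\textit{2) Convergence from one inequality.} We prove
\cite[Theorems 4.1 and 4.2, Corollary 4.1]{ZLZL} by a descent estimate that evaluates $f$
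only on $\B$. Hence no induction is needed to keep the iterates in a region of
smoothness. The hypotheses become weaker and the rate slightly better.

Section \ref{sec-spf} contains the lemma on SPFs, and Section \ref{sec-exact} derives the
exact penalty theorem from it. Section \ref{sec-alg} treats the algorithm, and
Section \ref{sec-end} concludes.

\subsection{Preliminaries}
We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$,
and maximum norms, and $\be_i$ for the $i$th unit vector. A number $\nu$ is a regular
subgradient of $g$ at $t$ if $g(t)$ is finite and
\begin{equation}\label{subgrad}
g(s)-g(t)\geqslant \nu(s-t)+o(|s-t|)\qquad\text{as } s\to t.
\end{equation}
The limiting subdifferential $\partial g(t)$ consists of the limits of regular
subgradients at points $t_j\to t$ with $g(t_j)\to g(t)$ \cite[Definition 8.3]{RW}. Taking
$t_j\equiv t$ shows that \eqref{subgrad} implies $\nu\in\partial g(t)$. Nothing else about
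$\partial g$ will be needed.

\section{Sharp-Peak Functions}\label{sec-spf}
\begin{definition}[{\cite[Definition 2.1]{ZLZL}}]\label{def-SPF}
An SPF is a function $g:\R\to\R\cup\{\infty\}$ with the following properties.
\begin{itemize}[leftmargin=24pt,itemsep=0pt]
\item[c1)] $g(0)=g(1)=0$, and $g>0$ on $(0,1)$.
\item[c2)] $g$ is lower semicontinuous on $[0,1]$, and some $c>0$ satisfies
$|\nu|\geqslant c$ whenever $t\in[0,1]$ and $\nu\in\partial g(t)$.
\item[c3)] $\partial(g+\delta_{[0,1]})=\partial g+N_{[0,1]}$ at $0$ and $1$, where
$\delta_{[0,1]}$ is the indicator function and $N_{[0,1]}$ the normal cone.
\end{itemize}
\end{definition}
From now on $g$ is only assumed to satisfy c1) and c2).

\begin{lemma}\label{lem-key}
Let $\mu>0$ and let $h$ be differentiable on a neighborhood of $\B$. Then
$h+\mu\varphi$ attains a finite minimum on $\B$, and every minimizer $\w$ with
$\|\nabla h(\w)\|_\infty<c\mu$ is binary.
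\end{lemma}
\begin{proof}
The function is lower semicontinuous on the compact set $\B$ and finite at
$\mathbf 0$, so it attains a finite minimum. Suppose that a minimizer $\w$ has a
coordinate $t:=w_i\in(0,1)$. Replacing $t$ by $s\in[0,1]$ cannot lower the value, and the
other terms of $\varphi$ are finite and cancel. Thus
\[
\mu\big(g(s)-g(t)\big)\geqslant h(\w)-h\big(\w+(s-t)\be_i\big)
=-\nabla_i h(\w)(s-t)+o(|s-t|).
\]
As $t$ is an interior point, this is \eqref{subgrad} with $\nu=-\nabla_ih(\w)/\mu$.
Hence $|\nabla_ih(\w)|\geqslant c\mu$ by c2).
\end{proof}

\section{Exact Penalty Theory}\label{sec-exact}
The threshold of \cite{ZLZL} is
\[
\bmu:=\frac1c\max_{\x\in\B}\|\nabla f(\x)\|_\infty .
\]
\begin{theorem}[Exact Penalty Theorem]\label{thm-exact}
If $\mu>\bmu$, then problems \eqref{UBIP}, \eqref{SPCO}, and \eqref{EPM} have the same
global minimizers.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-key} with $h=f$, the function $F(\cdot\,;\mu)$ has minimizers on $\B$
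and all of them are binary. They are therefore exactly its minimizers on $\{0,1\}^n$. By
c1), this set is the feasible region of \eqref{SPCO}, and $F(\cdot\,;\mu)=f$ on it.
\end{proof}

\begin{remark}
The comparison of $|\nabla_if|$ with $c\mu$ is the one made in
\cite[Theorem 3.1(1)]{ZLZL}. What has been removed is the derivation of the KKT system,
which is the bulk of the original proof. That system describes all coordinates at once,
including those equal to $0$ or $1$, and this is why it calls for normal cones and c3).
Here those coordinates never move.
\end{remark}

The proof of the main theorem is now complete. We add a quantitative version, which uses
Lemma \ref{lem-key} only for $n=1$ and is not needed later.

\begin{corollary}\label{cor-round}
Let $\mu>0$ and $\x\in\B$, and let $\z$ be a binary point nearest to $\x$. Then
\[
F(\x;\mu)\geqslant f(\z)+c(\mu-\bmu)\|\x-\z\|_1 .
\]
\end{corollary}
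\begin{proof}
Fix $t\in[0,1]$ and $\delta>0$, and put $h(s):=c\sqrt{(s-t)^2+\delta^2}$. Since $|h'|<c$,
the minimum of $h+g$ on $[0,1]$ is attained at an endpoint. So
\[
g(t)+c\delta\geqslant\min\{h(0),h(1)\}\geqslant c\min\{t,1-t\}.
\]
Letting $\delta\to0$ and summing over $t=x_1,\ldots,x_n$ gives
$\varphi(\x)\geqslant c\|\x-\z\|_1$. The mean value theorem gives
$f(\x)\geqslant f(\z)-c\bmu\|\x-\z\|_1$, and the claim follows.
\end{proof}
Thus, for $\mu>\bmu$, plain rounding strictly improves every non-binary point of $\B$.

\section{Algorithm and convergence}\label{sec-alg}
ShaPeak \cite[Algorithm 1]{ZLZL} is built on the augmented Lagrangian
\[
L(\w,\x,\y;\mu):=f(\x)+\mu\varphi(\w)+\langle\y,\x-\w\rangle+\frac\sigma2\|\x-\w\|^2 .
\]
It starts from $\w^0=\x^0\in\{0,1\}^n$, $\y^0=-\nabla f(\w^0)$, and $\mu_0>0$, and iterates
\begin{align}
\w^{k+1}&\in\argmin_{\w\in\B}~\mu_k\varphi(\w)+\langle\y^k,\x^k-\w\rangle
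+\frac\sigma2\|\x^k-\w\|^2,\label{up-w}\\
\x^{k+1}&=\w^{k+1}-(\sigma\I+\Q^{k+1})^{-1}\big(\nabla f(\w^{k+1})+\y^k\big),\label{up-x}\\
\y^{k+1}&=\y^k+\sigma(\x^{k+1}-\w^{k+1}).\label{up-y}
\end{align}
Given $\eta>1$, $\rho>0$, $\epsilon>0$, and a positive integer $k_0$, it then sets
\begin{equation}\label{up-mu}
\mu_{k+1}=\mu_k+\min\left\{(\eta-1)\mu_k,~
\frac{\rho\sigma\|\x^{k+1}-\w^{k+1}\|^2}{\varphi(\w^{k+1})+\epsilon}\right\}
\end{equation}
if $k_0$ divides $k+1$ and $\varphi(\w^{k+1})\neq0$, and $\mu_{k+1}=\mu_k$ otherwise. For a
tolerance $\varepsilon\in(0,1)$, the stopping test is
\begin{equation}\label{stop}
\w^k\in\{0,1\}^n,\qquad
\max\big\{\|\x^k-\w^k\|,~\|\y^k+\nabla f(\w^k)\|\big\}<\varepsilon(1+\|\w^k\|).
\end{equation}
The algorithm aims at a P-stationary point of \eqref{EPM}, that is, a point
$\overline\x\in\B$ which, for some $\tau>0$, minimizes
$\frac12\|\w-\overline\x+\tau\nabla f(\overline\x)\|^2+\tau\mu\varphi(\w)$ over $\w\in\B$.
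After expanding the square, this reads
\begin{equation}\label{P-stat}
\mu\varphi(\overline\x)\leqslant\mu\varphi(\w)
+\langle\nabla f(\overline\x),\w-\overline\x\rangle
+\frac1{2\tau}\|\w-\overline\x\|^2,\qquad\forall~\w\in\B .
\end{equation}

\subsection{Convergence analysis}
We study the infinite sequence produced when the stopping test is ignored, and assume the
following throughout.
\begin{assumption}\label{ass}
The gradient $\nabla f$ is $\beta$-Lipschitz continuous on $\B$. The matrices $\Q^k$ are
symmetric with $\mathbf0\preceq\Q^k\preceq\lambda\I$ for some $\lambda>0$. Moreover,
$\sigma\geqslant8\max\{\lambda,\beta\}$ and $\rho\leqslant2$.
\end{assumption}
In \cite{ZLZL}, $\beta$ is a Lipschitz constant on a box strictly larger than $\B$, and
$\rho\leqslant1/6$. The hypotheses there therefore imply Assumption \ref{ass}. Put
\[
\br^k:=\x^k-\w^k,\qquad\bd^k:=\w^{k+1}-\w^k,\qquad f_B:=\min_{\B}f,\qquad
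\alpha:=\frac{2(f(\w^0)-f_B)}{\sigma}.
\]
We first eliminate the multiplier. By \eqref{up-x},
$(\sigma\I+\Q^{k+1})\br^{k+1}=-\nabla f(\w^{k+1})-\y^k$. Together with \eqref{up-y} and the
initialization, this gives
\begin{equation}\label{y-formula}
\y^k=-\nabla f(\w^k)-\Q^k\br^k,\qquad k\geqslant0 .
\end{equation}
Substituting \eqref{y-formula} into \eqref{up-x}, and using
$\|(\sigma\I+\Q^{k+1})^{-1}\|\leqslant1/\sigma$, we obtain
\begin{equation}\label{r-rec}
\|\br^{k+1}\|\leqslant\frac{\|\Q^k\br^k\|+\beta\|\bd^k\|}{\sigma}
\leqslant\frac{\|\br^k\|+\|\bd^k\|}{8}.
\end{equation}
Substituting it into \eqref{up-w} shows that $\w^{k+1}$ minimizes $h_k+\mu_k\varphi$ on
$\B$, where
\begin{equation}\label{hk}
h_k(\w):=\langle\nabla f(\w^k)-\bu^k,\w-\w^k\rangle+\frac\sigma2\|\w-\w^k\|^2,\qquad
\bu^k:=(\sigma\I-\Q^k)\br^k .
\end{equation}
So $\w^{k+1}$ is a proximal gradient step from $\w^k$, with an error
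$\|\bu^k\|\leqslant\sigma\|\br^k\|$ that is controlled by \eqref{r-rec}. By
Lemma \ref{lem-key}, it exists and $\varphi(\w^{k+1})$ is finite.

\begin{lemma}\label{lem-descent}
The quantity $V_k:=F(\w^k;\mu_k)+2\sigma\|\br^k\|^2$ satisfies
\begin{equation}\label{descent}
V_{k+1}\leqslant V_k-\frac{7\sigma}{8}\|\br^k\|^2-\frac{\sigma}{16}\|\bd^k\|^2 .
\end{equation}
Consequently $\{V_k\}$ converges, $\sum_k(\|\br^k\|^2+\|\bd^k\|^2)<\infty$, and
$\|\br^k\|\leqslant\sqrt\alpha/2$ for all $k$.
\end{lemma}
\begin{proof}
Minimality gives $h_k(\w^{k+1})+\mu_k\varphi(\w^{k+1})\leqslant\mu_k\varphi(\w^k)$.
Lipschitz continuity of $\nabla f$ on $\B$ gives
$f(\w^{k+1})\leqslant f(\w^k)+\langle\nabla f(\w^k),\bd^k\rangle
+\frac{\sigma}{16}\|\bd^k\|^2$. Adding these and using $ab\leqslant a^2+b^2/4$,
\[
F(\w^{k+1};\mu_k)-F(\w^k;\mu_k)
\leqslant\sigma\|\br^k\|\|\bd^k\|-\frac{7\sigma}{16}\|\bd^k\|^2
\leqslant\sigma\|\br^k\|^2-\frac{3\sigma}{16}\|\bd^k\|^2 .
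\]
By \eqref{up-mu}, \eqref{r-rec}, and $\rho\leqslant2$,
\[
V_{k+1}-F(\w^{k+1};\mu_k)\leqslant(\rho+2)\sigma\|\br^{k+1}\|^2
\leqslant\frac\sigma8\big(\|\br^k\|^2+\|\bd^k\|^2\big).
\]
The sum of the two displays is \eqref{descent}. The remaining claims follow from
\eqref{descent} and $f_B+2\sigma\|\br^k\|^2\leqslant V_k\leqslant V_0=f(\w^0)$.
\end{proof}

The next result is \cite[Theorem 4.1]{ZLZL}, with finite identification included in
part 3).
\begin{theorem}\label{thm-conv}
Let $L_k:=L(\w^k,\x^k,\y^k;\mu_k)$. Under Assumption \ref{ass}:
\begin{itemize}[leftmargin=18pt,itemsep=0pt]
\item[1)] $\{L_k\}$ and $\{L_k+\frac{3\sigma}8\|\br^k\|^2\}$ have a common finite limit,
and $\{\mu_k\}$ has a finite limit $\mu_\infty$. The differences $\w^{k+1}-\w^k$,
$\x^{k+1}-\x^k$, $\y^{k+1}-\y^k$, and $\x^k-\w^k$ tend to zero.
\item[2)] Every accumulation point of $\{\x^k\}$ is P-stationary for $\mu=\mu_\infty$, with
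$\tau=1/\sigma$.
\item[3)] If $\mu_\infty>\bmu$, then $\{\x^k\}$ converges to a binary P-stationary point
$\x^\infty$, and $\w^k=\x^\infty$ for all large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
1) The four differences are $\bd^k$, $\bd^k+\br^{k+1}-\br^k$, $\sigma\br^{k+1}$, and
$\br^k$, and they tend to zero by Lemma \ref{lem-descent}. The increments
$0\leqslant\mu_{k+1}-\mu_k\leqslant\rho\sigma\|\br^{k+1}\|^2/\epsilon$ are summable. Finally,
\[
L_k-V_k=f(\w^k+\br^k)-f(\w^k)+\langle\y^k,\br^k\rangle-\frac{3\sigma}2\|\br^k\|^2\to0,
\]
because $\{\y^k\}$ is bounded by \eqref{y-formula} and $f$ is uniformly continuous near $\B$.

2) If $\x^k\to\overline\x$ along a subsequence, then $\w^k$ and $\w^{k+1}$ also tend to
$\overline\x$ along it, so $\overline\x\in\B$. For $\w\in\B$, take the lower limit along this
subsequence in
\[
h_k(\w^{k+1})+\mu_k\varphi(\w^{k+1})\leqslant h_k(\w)+\mu_k\varphi(\w).
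\]
Since $\bu^k\to\mathbf0$, $h_k(\w^{k+1})\to0$, and $\varphi$ is lower semicontinuous, we
obtain \eqref{P-stat}.

3) For all large $k$,
\[
\|\nabla h_k(\w^{k+1})\|_\infty=\|\nabla f(\w^k)-\bu^k+\sigma\bd^k\|_\infty
\leqslant c\bmu+o(1)<c\mu_k ,
\]
so $\w^{k+1}$ is binary by Lemma \ref{lem-key}. A binary sequence whose steps tend to zero
is eventually constant. As $\br^k\to\mathbf0$, this constant is the limit of $\{\x^k\}$,
and it is P-stationary by 2).
\end{proof}

The last result contains \cite[Theorem 4.2 and Corollary 4.1]{ZLZL}. The rate there is
$\gamma:=\lambda/(\sigma-\lambda)$, which satisfies $\lambda/\sigma<\gamma\leqslant1/7$.
\begin{theorem}\label{thm-rate}
Let Assumption \ref{ass} hold and let $\mu_\infty>\bmu$, as is the case when $\mu_0>\bmu$.
Then, for every sufficiently large integer $\kappa$ and all $k\geqslant\kappa$, we have
$\w^k=\x^\infty\in\{0,1\}^n$ and
\begin{equation}\label{rate}
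\|\x^k-\x^\infty\|\leqslant\frac{\sqrt\alpha}{2}\Big(\frac\lambda\sigma\Big)^{k-\kappa},
\qquad
\|\y^k+\nabla f(\x^\infty)\|\leqslant
\frac{\lambda\sqrt\alpha}{2}\Big(\frac\lambda\sigma\Big)^{k-\kappa}.
\end{equation}
Test \eqref{stop} holds at iteration $\kappa+m$, where
\[
m:=\left\lceil\log_\gamma\frac{\varepsilon}{\max\{1,\lambda\}\sqrt\alpha}\right\rceil
\qquad(m:=0\text{ if }\alpha=0).
\]
If $\Q^k\equiv\mathbf0$, then $\x^k=\w^k=\x^\infty$ and $\y^k=-\nabla f(\x^\infty)$ for all
$k>\kappa$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm-conv}, $\w^k=\x^\infty$ for all $k\geqslant\kappa$ once $\kappa$ is
large. For these $k$ we have $\bd^k=\mathbf0$, so \eqref{r-rec} gives
$\|\br^{k+1}\|\leqslant(\lambda/\sigma)\|\br^k\|$, and even $\br^{k+1}=\mathbf0$ if
$\Q^k=\mathbf0$. With $\|\br^\kappa\|\leqslant\sqrt\alpha/2$ and \eqref{y-formula}, this
proves \eqref{rate} and the last claim. Both bounds in \eqref{rate} are at most
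$\varepsilon/2$ for $k\geqslant\kappa+\max\{m,0\}$, so \eqref{stop} holds for all such $k$.
If $m<0$, increasing $\kappa$ by $|m|$ gives the stated count.
\end{proof}

\section{Conclusion}\label{sec-end}
The exactness of sharp-peak penalties rests on a single observation: at a fractional
coordinate of a minimizer, the slope of the smooth term supplies a subgradient of $g$.
Applied to $f$, it proves the exact penalty theorem. Applied to the quadratic models
$h_k$, and combined with one descent inequality, it shows that ShaPeak identifies a binary
point in finitely many steps when $\mu_\infty>\bmu$, after which the linear rate is
immediate. Like the theory in \cite{ZLZL}, our analysis keeps $\sigma$ fixed, so it does not
cover the varying $\sigma$ used in the experiments there.

\end{document}
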